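# The Bahadur remainder and the accuracy of the m out of n bootstrap without replacement

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the median, the bootstrap error and the Bahadur remainder are both of order $n^{-1/4}$. We prove a general law of this kind. Take any symmetric $\sqrt n$-consistent statistic of iid observations, and resample without replacement at all sizes between $n/4$ and $n/2$. For $0<\gamma<1/2$, the root mean square error in the bounded Lipschitz metric is $O(n^{-\gamma})$ if and only if the statistic is asymptotically linear, with remainder $O(n^{-\gamma})$ in truncated $L^2$ norm and an influence function with tails $O(x^{-2-4\gamma})$. If the resampling distributions approach a nondegenerate normal law at this rate in the Kolmogorov metric, then resamples of size $m$ reproduce any Edgeworth expansion of the statistic, with random error $\sqrt{m/n}\;m^{-\gamma}\sqrt{\log m}$. Extrapolation then attains an exponent that no method can improve under these assumptions.

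Keywords: m out of n bootstrap, subsampling, Bahadur representation, Edgeworth expansion, extrapolation.

## 1 Introduction

Two classical facts about the normalized median involve the same rate. It differs from a normalized sum by a remainder of order $n^{-1/4}$ (Bahadur 1966, Kiefer 1967). Its bootstrap distribution is in error by $n^{-1/4}$, apart from an iterated logarithm (Singh 1981).

Sakov & Bickel (1998) found that smaller resamples do better. With resamples of size $m$ the next Edgeworth term appears, the random error is about $m^{1/4}/\sqrt n$, and extrapolation gives almost $n^{-2/5}$. Their random error can be written as $\sqrt{m/n}\times m^{-1/4}$, so the same rate occurs a third time. The proof rests on the binomial formula for an order statistic.

We show that, for resampling without replacement, these coincidences hold for every symmetric $\sqrt n$-consistent statistic, at every polynomial rate slower than $n^{-1/2}$.

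- Theorem 1 characterizes the accuracy of resampling a fixed fraction of the data. A given root mean square rate holds in the bounded Lipschitz metric exactly when the statistic has a Bahadur representation at that rate and its influence function satisfies a matching tail bound. Moments, smoothness and a normal limit are not assumed.
- Theorem 2 assumes a bound of Singh's type in root mean square. It concludes that the random error for resamples of size $m$ is at most $\sqrt{m/n}$ times that bound at size $m$, up to a factor $\sqrt{\log m}$.
- Theorem 3 assumes also that the statistic has an asymptotic expansion. It transfers the expansion to the bootstrap and finds the best exponent attainable under these assumptions.

Necessary conditions for bootstrap consistency are known for means and linear statistics (Giné & Zinn 1989, Mammen 1992), in locally asymptotically normal models (Beran 1997), and for directionally differentiable functionals (Fang & Santos 2019). Hall (1988) found exact rates for the mean. Wu (1990) studied resampling a fixed fraction without replacement, and Shao & Wu (1989) related the consistency of jackknife variance estimators to the remainder of a linear approximation.

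For a general statistic, the available bound on the random error of the m out of n bootstrap is $\sqrt{m/n}$ (Politis & Romano 1994, Bickel, Götze & van Zwet 1997, Bertail 1997). Finer results concern particular classes, such as means, U-statistics and quantiles (Arcones 2003, Banerjee & Chakrabarty 2025). We know of no earlier characterization of rates for an arbitrary statistic.

The idea behind the necessity half of Theorem 1 is as follows. If resampling is accurate, the statistic is nearly the average of its values on half-samples. Such averaging preserves the linear part of a statistic and shrinks the nonlinear part. The nonlinear part can therefore be no larger than the errors which replenish it as the sample size doubles.

### 1.1 Linear approximation in the non-bootstrap setting

Let $X_1,X_2,\ldots$ be iid with values in any measurable space. Let $T_n$ be a real, measurable, symmetric function of $X_1,\ldots,X_n$. Our only standing assumption is that, for some $\theta$,

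$$Z_n=\sqrt n\,(T_n-\theta)\quad\text{is bounded in probability.}$$

The distribution function of $Z_n$ is $L_n$, and $\|\cdot\|$ is the $L^2(\mathrm P)$ norm. A Bahadur representation is a decomposition

$$Z_n=S_n+R_n,\qquad S_n=\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i),\qquad \mathrm E\psi=0,\quad \sigma^2=\mathrm E\psi^2<\infty, \tag{1}$$

in which $R_n\to0$ in probability. Since $T_n$ need not have moments, we measure the remainder by

$$r_n=\big\|\min(|R_n|,1)\big\|.$$

A *rate* is a positive continuous function $\varepsilon$ on $[1,\infty)$ that is regularly varying with index $-\gamma$, where $0<\gamma<1/2$. The main example is $\varepsilon(y)=y^{-\gamma}(\log ey)^c$.

We use three distances: the Kolmogorov distance $|F-G|_\infty$, the Wasserstein distance $W(F,G)=\int|F-G|$, and the bounded Lipschitz distance $d(F,G)$. The last is the supremum of $|\int f\,d(F-G)|$ over 1-Lipschitz $f$ with $|f|\le1$, so $d\le W$. Write $\Phi_\sigma$ for the $\mathrm N(0,\sigma^2)$ distribution function.

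Integrating the nonuniform bound of Bikelis (1966) gives

$$W\big(\mathcal L(S_n),\Phi_\sigma\big)=O(n^{-\alpha/2})\qquad\text{if } \mathrm E|\psi|^{2+\alpha}<\infty,\quad 0<\alpha\le1 . \tag{2}$$

## 2 Bootstrapping with a fixed fraction of the sample

Draw $k$ of the $n$ observations without replacement, and put $\lambda=k/n$. Stars refer to this subsample and to probabilities conditional on the data. For any sequence $Y_n$ of symmetric statistics define

$$Y^\circ=\frac{Y_k^*-\sqrt\lambda\,Y_n}{\sqrt{1-\lambda}} .$$

Thus $Z^\circ=\sqrt{k/(1-\lambda)}\,(T_k^*-T_n)$ is the usual resampled root with its finite population correction. The bootstrap estimate of $L_n$ is

$$H_{k,n}(t)=\mathrm P^*(Z^\circ\le t).$$

To make the necessity statement as strong as possible we use a weak measure of its error:

$$\delta_n=\max_{n/4\le k\le n/2}\ \sup_t\ \Big\|\int_t^{t+1}\big(H_{k,n}(s)-L_n(s)\big)\,ds\Big\| .$$

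This is at most the corresponding root mean square error in any of the three distances.

**Theorem 1.** *Let $\varepsilon$ be a rate. The following are equivalent.*

*(a) $\delta_n=O(\varepsilon(n))$.*

*(b) $\max_{n/4\le k\le n/2}\|d(H_{k,n},L_n)\|=O(\varepsilon(n))$.*

*(c) There is a representation (1) with*
$$r_n=O(\varepsilon(n))\qquad\text{and}\qquad y\,\mathrm P(\psi^2>y)=O(\varepsilon(y)^2).$$

**Proof.** We first record four tools.

*(P1) Rates.* Fix $\gamma'\in(\gamma,1/2)$ and $\rho\in(2^{-1/2},2^{-\gamma'})$. For $0\le\eta\le\gamma/2$ put $w(y)=\varepsilon(y)y^\eta$. Potter's inequalities (Bingham, Goldie & Teugels 1987, Theorem 1.5.6) give

$$C^{-1}z^{-\gamma'}\le \frac{w(yz)}{w(y)}\le Cz^{-\gamma/4},\qquad y,z\ge1, \tag{3}$$

with $C$ independent of $\eta$. Hence, uniformly in $\eta$,

$$\sum_{j\ge0}w(2^jn)\le Cw(n),\qquad \sum_{0\le j\le\log_2 n}\rho^j\,w(\lfloor n/2^j\rfloor)\le Cw(n). \tag{4}$$

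*(P2) Tails.* Put $Q(y)=\mathrm E[\psi^2\min(1,\psi^2/y)]$. Suppose that $y\mathrm P(\psi^2>y)\le A^2w(y)^2$ for all $y\ge1$, where $A\ge1$. Splitting the range of $\psi^2$ dyadically and using (3) with $2\gamma'<1$ gives

$$Q(y)\le \frac4y+4A^2\sum_{j\in\mathbb Z:\,2^jy\ge1}\min(1,2^j)\,w(2^jy)^2\le CA^2w(y)^2. \tag{5}$$

Let $v_n=n^{-1}\sum\psi(X_i)^2$. Truncation at $\psi^2=ny$ and Chebyshev's inequality give

$$\mathrm P(v_n>y)\le 4Q(ny)/y,\qquad y\ge\max(1,2\sigma^2). \tag{6}$$

If the tail bound holds for every $\eta\in(0,\gamma/2]$, with $A$ allowed to depend on $\eta$, then $\mathrm E|\psi|^{2+\alpha}<\infty$ for all $\alpha<4\gamma$. Taking $2\gamma<\alpha<\min(1,4\gamma)$ in (2), we then have

$$W\big(\mathcal L(S_n),\Phi_\sigma\big)=O(\varepsilon(n)). \tag{7}$$

*(P3) Two halves.* Let $k=\lfloor n/2\rfloor$, and let $E$ be a symmetric event concerning $k$ observations. Then

$$\mathrm P\big(\mathrm P^*(E^*)\ge 3/4\big)\le 2\,\mathrm P(E)^2. \tag{8}$$

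To see this, draw two disjoint subsamples of size $k$. Whenever $\mathrm P^*(E^*)\ge3/4$, both lie in $E$ with conditional probability at least $1/2$. Unconditionally they are independent. We use (8) in the way the inequality of Hoffmann-Jørgensen (1974) is used for sums.

*(P4) Averaging.* Let the $Y_n$ be symmetric and square integrable. Their orthogonal decomposition (Hoeffding 1948, Efron & Stein 1981) is

$$Y_n=a_n+\frac1{\sqrt n}\sum_{i=1}^n\chi_n(X_i)+N_n ,$$

where $a_n=\mathrm EY_n$ and $N_n$ collects the components of order two or more. Applying $\mathrm E^*$ to a component of order $c$ of $Y_k^*$ gives a component of order $c$, with variance multiplied by $\binom kc/\binom nc\le\lambda^c$. In particular $\|\mathrm E^*N_k^*\|\le\lambda\|N_k\|$.

The three terms on the right of

$$\sqrt{1-\lambda}\,(\mathrm E^*Y^\circ-a_n)=\big[a_k-(\sqrt\lambda+\sqrt{1-\lambda})a_n\big]+\sqrt{\frac\lambda n}\sum_{i=1}^n(\chi_k-\chi_n)(X_i)+\big[\mathrm E^*N_k^*-\sqrt\lambda N_n\big]$$

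are orthogonal. So each has norm at most $e_{k,n}=\|\mathrm E^*Y^\circ-a_n\|$. Put $g_n=|a_n|+\|N_n\|$. For $k=\lfloor n/2\rfloor$ we have $\sqrt\lambda\le2^{-1/2}$ and $\sqrt\lambda+\sqrt{1-\lambda}\to\sqrt2$. Consequently

$$\|\chi_k-\chi_n\|\le2e_{k,n}\qquad (n/4\le k\le n/2), \tag{9}$$

$$g_n\le\rho\,g_k+3e_{k,n}\qquad (k=\lfloor n/2\rfloor,\ n\ge n_0), \tag{10}$$

where $n_0\ge4$ depends only on $\rho$.

**(c) implies (b).** Let $H^S_{k,n}$ be the conditional distribution function of $S^\circ$. Its mean is zero, and its variance is the sample variance $s^2\le2v_n$ of the $\psi(X_i)$. Suppose first that $\sigma>0$. We claim that

$$\|W(H^S_{k,n},\Phi_\sigma)\|+\big\|\,|H^S_{k,n}-\Phi_\sigma|_\infty\big\|=O(\varepsilon(n)),\qquad n/4\le k\le n/2. \tag{11}$$

Let $\bar\psi$ be the sample mean and put $y_i=\psi(X_i)-\bar\psi$. For $1/4\le\lambda\le1/2$, both the Kolmogorov and the Wasserstein distance between the conditional law of $S^\circ/s$ and $\Phi$ are at most $C\sum|y_i|^3/(\sum y_i^2)^{3/2}$. These are special cases of the combinatorial central limit bounds of Bolthausen (1984) and Goldstein (2007). By the Cauchy–Schwarz inequality, both distances in (11) are therefore at most

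$$C|s-\sigma|+C\Big(n^{-2}\sum\psi(X_i)^4\Big)^{1/2}. \tag{12}$$

When $s<\sigma/2$ this bound is trivial.

We have $|s-\sigma|\le|v_n-\sigma^2|/\sigma+|\bar\psi|+\sqrt{v_n}/n$. So the mean square of (12), restricted to the event $\max\psi(X_i)^2\le n$, is at most $C(Q(n)+1/n)$. On the complementary event we bound both distances by $C(1+\sqrt{v_n})$. That event contributes at most

$$Cn\mathrm P(\psi^2>n)+C\mathrm E[\psi^2;\psi^2>n]\le CQ(n)$$

to the mean square. Now (5), with $\eta=0$, proves (11).

Since $Z^\circ=S^\circ+R^\circ$, we have $\|d(H_{k,n},H^S_{k,n})\|\le C(r_k+r_n)$. Also $d(L_n,\mathcal L(S_n))\le2r_n$. Together with (7) and (11) this gives (b). If $\sigma=0$, the linear parts vanish and these last two bounds suffice.

**(b) implies (a).** The integral in the definition of $\delta_n$ is a difference of expectations of a 1-Lipschitz function with values in $[0,1]$.

**(a) implies (c).** Let $f_x(z)=\max(-x,\min(z,x))$. For a positive integer $x$, integration by parts gives

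$$\|\mathrm E^*f_x(Z^\circ)-\mathrm Ef_x(Z_n)\|\le2x\delta_n . \tag{13}$$

Choose an integer $K$ such that $\mathrm P(|Z_n|\le K-1)\ge15/16$ for all $n$. For $k=\lfloor n/2\rfloor$ let

$$A_n=\{\mathrm P^*(|Z^\circ|\le K)<7/8\}.$$

We have $\mathrm P^*(|Z^\circ|\le K)\ge\int_{K-1}^KH_{k,n}-\int_{-K}^{1-K}H_{k,n}$, and the same expression formed with $L_n$ is at least $15/16$. Chebyshev's inequality gives

$$\mathrm P(A_n)\le C\varepsilon(n)^2. \tag{14}$$

*Step 1: the tails of $Z_n$.* Let $k=\lfloor n/2\rfloor$, so that $\lambda\ge1/3$, and let $x\ge7K$. Suppose that $|Z_n|>2x$ and $A_n$ does not occur. Then, with conditional probability at least $7/8$,

$$|Z_k^*|>2x/\sqrt3-K\ge x.$$

By (8),

$$\mathrm P(|Z_n|>2x)\le \mathrm P(A_n)+2\,\mathrm P(|Z_k|>x)^2 .$$

For large $n$ put $J=\lceil\log_2\log_2n\rceil$, $n_j=\lfloor n/2^{J-j}\rfloor$ and $u_j=4\mathrm P(|Z_{n_j}|>7K2^j)$. Then $u_0\le1/2$ and $u_j\le\max(8\mathrm P(A_{n_j}),u_{j-1}^2)$. Therefore $u_J\le\max(8\max_j\mathrm P(A_{n_j}),\,1/n)$.

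Put $B_n=7K2^J$, which is nondecreasing and $O(\log n)$, and let $B_n=7K$ for small $n$. By (3) and (14),

$$\mathrm P(|Z_n|>B_n)=O\big(\varepsilon(n)^2\log n\big). \tag{15}$$

*Step 2: a representation with a small loss.* Apply (P4) to $Y_n=f_{B_n}(Z_n)$. For $n/4\le k\le n/2$ we have $|Y^\circ|\le3B_n$. Moreover $Y^\circ=f_{3B_n}(Z^\circ)$ unless $|Z_k^*|>B_k$ or $|Z_n|>B_n$, and $Y_n=f_{3B_n}(Z_n)$ unless $|Z_n|>B_n$. By (13) and (15),

$$e_{k,n}=O\big(\varepsilon(n)\log^{3/2}n\big)=O(w(n))\qquad\text{for every }\eta\in(0,\gamma/2].$$

From (10) and (4) we get $g_n=O(w(n))$.

If $n\le n'\le2n$, then (9), used twice with sample size $4n$, gives $\|\chi_n-\chi_{n'}\|=O(w(n))$. By (4), $\chi_n$ converges in $L^2$ to some $\psi$ with mean zero, and $\|\chi_n-\psi\|=O(w(n))$. With (15), this gives a representation (1) in which

$$r_n=O(\varepsilon(n)n^\eta)\qquad\text{for every }\eta>0. \tag{16}$$

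*Step 3: the tails of $\psi$.* Let $n=2k$. Then $S^\circ=n^{-1/2}\sum\pm\psi(X_i)$, with a plus sign for the observations in the subsample.

Outside an event of probability at most $C(\varepsilon(n)^2+r_n^2+r_k^2)$, three things hold: $A_n$ does not occur, $|R_n|\le1$, and $\mathrm P^*(|R_k^*|>1)\le1/16$. In that case

$$\mathrm P^*(|S^\circ|>K+3)\le3/16.$$

This forces the range of the $\psi(X_i)$ to be at most $(K+3)\sqrt n$. For suppose that two values were further apart. With conditional probability at least $1/2$ exactly one of them is drawn, and exchanging the two changes $S^\circ$ by more than $2(K+3)$. The probability above would then be at least $1/4$.

The probability that all the $|\psi(X_i)|$ exceed $\sqrt n$ is at most $(\sigma^2/n)^n$. Also $\mathrm P(\max|\psi(X_i)|>z)\ge\frac12\min(1,n\mathrm P(|\psi|>z))$. Hence, for large even $n$,

$$n\,\mathrm P\big(\psi^2>(K+4)^2n\big)\le C\big(\varepsilon(n)^2+r_n^2+r_{n/2}^2\big). \tag{17}$$

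By (16), the tail bound of (P2) holds for every $\eta\in(0,\gamma/2]$. So (7) holds.

*Step 4: removing the loss.* Fix a large integer $x$ and put $\kappa=x^{-\gamma/2}$ and $\zeta=x^{-\gamma/8}$. In this step $C$ depends on neither $x$ nor $\eta$, and $C_x$ does not depend on $\eta$. Let $k=\lfloor n/2\rfloor$.

We now apply (P4) to $Y_n=f_x(R_n)$, for which $r_n\le\|Y_n\|\le xr_n$. For $0<\eta\le\gamma/2$ the number

$$M=1+\sup_n\|Y_n\|/w(n)$$

is finite by (16). Our aim is to bound it independently of $\eta$. Call a sequence *small* if it is at most $C_x\varepsilon(n)+C\zeta Mw(n)$. We show that $e_{k,n}$ is small.

By (17) and (5), $Q(y)\le CM^2w(y)^2$. Since $\kappa x^2\ge x^{7/4}$, (6) and (3) give

$$x^2\mathrm P(v_n>\kappa x^2)\le CM^2w(n)^2x^{\gamma/2-7\gamma/8}\le C\zeta^2M^2w(n)^2. \tag{18}$$

Suppose that $|R_n|>x$, that $v_n\le\kappa x^2$, and that $A_n$ does not occur. With conditional probability at least $3/4$ we then have both $|Z^\circ|\le K$ and $|S^\circ|\le4\sqrt\kappa\,x$. For large $x$ these imply

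$$|R_k^*|\ge x/\sqrt3-K-4\sqrt\kappa\,x>1.$$

By (8),

$$\mathrm P(|R_n|>x)\le \mathrm P(A_n)+\mathrm P(v_n>\kappa x^2)+2r_k^4 .$$

By (16), $r_k^2=O(\varepsilon(n))$. Using (14) and (18), we conclude that

$$x\,\mathrm P(|R_n|>x)^{1/2}\quad\text{is small.} \tag{19}$$

Let $f=f_{4x}$ and consider

$$V=f(Z^\circ)-f(S^\circ)-Y^\circ .$$

Always $|Y^\circ|\le3x$ and $|V|\le11x$. If $|R_k^*|\le x$ and $|R_n|\le x$, then $Z^\circ=S^\circ+Y^\circ$, and so $|V|\le|Y^\circ|\,1(|S^\circ|>x)$. When $v_n\le\kappa x^2$ we have $\mathrm P^*(|S^\circ|>x)\le2\kappa$. The conditional Cauchy–Schwarz inequality therefore gives

$$\|\mathrm E^*V\|\le 11x\big[\mathrm P(|R_k|>x)^{1/2}+\mathrm P(|R_n|>x)^{1/2}\big]+\sqrt{2\kappa}\,\|Y^\circ\|+3x\,\mathrm P(v_n>\kappa x^2)^{1/2}.$$

Since $\|Y^\circ\|\le CMw(n)$, this is small by (18) and (19). The same argument without conditioning shows that

$$|\mathrm Ef(Z_n)-\mathrm Ef(S_n)-\mathrm EY_n|\le9x\,\mathrm P(|R_n|>x)+\sigma\|Y_n\|/x,$$

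which is also small.

Next we treat the two linear terms, using that $f$ is odd and 1-Lipschitz. By (7), $|\mathrm Ef(S_n)|\le C\varepsilon(n)$. Draw two disjoint subsamples of size $k$. Their values of $S^\circ$ sum to zero if $n$ is even. If $n$ is odd they sum to $-(\psi(X_I)-\bar\psi)/\sqrt{k(1-\lambda)}$, where $I$ is the index left out. In both cases $\|\mathrm E^*f(S^\circ)\|\le Cn^{-1/2}$.

Combining these four estimates with (13) shows that $e_{k,n}=\|\mathrm E^*Y^\circ-\mathrm EY_n\|$ is small.

For the present sequence $Y_n$ we have $g_n\le2x$ and $\|\chi_n\|\le\|Y_n\|\to0$. By (9), (10) and (4),

$$\|Y_n\|\le g_n+\sum_{j\ge0}\|\chi_{2^jn}-\chi_{2^{j+1}n}\|\le(C_x+C\zeta M)\,w(n).$$

Thus $M\le1+C_x+C\zeta M$. Choose $x$ so that $C\zeta\le1/2$. Then $M\le2+2C_x$ for every $\eta$. Letting $\eta\downarrow0$ gives $r_n=O(\varepsilon(n))$, and (17) gives the tail condition in (c). ∎

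**Comments:**

1. A statistic that is not asymptotically linear cannot be resampled in this way at any polynomial rate. For one that is, a limit theorem for the remainder becomes a lower bound for resampling. If $n^\gamma R_n$ has a nondegenerate limit, with $0<\gamma<1/2$, then $\limsup n^\gamma\delta_n>0$. Otherwise (a) would hold with some rate $\varepsilon(n)=o(n^{-\gamma})$, and $\psi$ is unique. Kiefer's (1967) limit law for quantiles is the case $\gamma=1/4$.

2. The theorem is false for resampling with replacement, because it puts no constraint on the values of $T_n$ at samples with ties. For continuous data the mean can be redefined on such samples. Then (c) is unaffected, but the n-bootstrap can be made inconsistent.

3. The restriction $\gamma<1/2$ enters through the contraction factor $2^{-1/2}$ in (10) and through (5). A statistic with $r_n=O(n^{-1/2})$ and $\mathrm E\psi^4<\infty$ satisfies (c) for every rate. We claim no equivalence at $\gamma=1/2$.

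## 3 Bootstrapping with smaller samples

We now take a bound of Singh's type as an assumption: for some $\sigma>0$ and some rate $\varepsilon$,

$$\max_{n/4\le k\le n/2}\big\|\,|H_{k,n}-\Phi_\sigma|_\infty\big\|=O(\varepsilon(n)). \tag{20}$$

This can be checked without any bootstrap calculation. It is enough that (1) holds with $\sigma>0$, that $\psi$ satisfies the tail condition in (c), and that for some $C$

$$\mathrm P\big(|R_n|>C\varepsilon(n)\big)=O(\varepsilon(n)^2). \tag{21}$$

Indeed, $|H_{k,n}-\Phi_\sigma|_\infty$ is then at most

$$|H^S_{k,n}-\Phi_\sigma|_\infty+C'\varepsilon(n)+\mathrm P^*\big(|R_k^*|>C\varepsilon(k)\big)+1\big(|R_n|>C\varepsilon(n)\big),$$

and (11) applies.

Let $\Delta_m=L_m-\Phi_\sigma$ be the error of the normal approximation in the non-bootstrap setting. The next theorem says that the m-bootstrap reproduces $\Delta_m$, whatever its form.

**Theorem 2.** *Assume (20). Then $|\Delta_m|_\infty=O(\varepsilon(m))$. For any sequence $2\le m\le n/2$, uniformly in $t$,*

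$$H_{m,n}(t)=\Phi_\sigma(t)+\Delta_m\Big(t\sqrt{1-\tfrac mn}+\sqrt{\tfrac mn}\,Z_n\Big)+O_p\Big(\sqrt{\tfrac mn}\;\varepsilon(m)\sqrt{\log m}\Big).$$

**Proof.** We have $L_k(t)=\mathrm E\,H_{k,2k}(\sqrt2\,t-Z_{2k})$. By (20), $L_k$ is within Kolmogorov distance $C\varepsilon(2k)$ of the law of $(\sigma\xi+Z_{2k})/\sqrt2$, where $\xi$ is an independent standard normal variable. Scaling and convolution do not increase this distance. Iterating and using (4), we find that $L_m$ is within $C\varepsilon(m)$ of the law of

$$\sigma\sqrt{1-2^{-j}}\,\xi+2^{-j/2}Z_{2^jm}$$

for every $j$. Letting $j\to\infty$ proves the first assertion.

Condition (a) of Theorem 1 now holds. Hence so does (c), necessarily with $\mathrm E\psi^2=\sigma^2$, and we may use (7) and (11).

*A maximal inequality.* Let $U_n$ denote the average of a symmetric function over all subsets of $X_1,\ldots,X_n$ of the appropriate size. Let $G(u)$ be a symmetric function of $k\le n$ observations which, as a function of $u$, is a difference of two distribution functions. If $\|\sup_u|G(u)|\|\le b\le1$, then

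$$\mathrm E\sup_u|U_nG(u)-\mathrm EG(u)|\le C\sqrt{k/n}\;b\sqrt{\log(e/b)}. \tag{22}$$

To prove this, write $U_nG$ as an average, over permutations of the data, of means of $N=\lfloor n/k\rfloor$ independent copies $G^{(1)},\ldots,G^{(N)}$ (Hoeffding 1963). By convexity it is enough to treat one such mean. Symmetrize it and condition on the copies.

In the normalized Euclidean norm, the vectors $(G^{(i)}(u))_{i\le N}$ have length at most some $\hat b\le1$ with $\mathrm E\hat b\le b$. They can be covered by $3/z^2$ sets of diameter $z$, for $0<z\le1$. For this, group the values of $u$ according to the sum of the two averaged distribution functions, in intervals of length $z^2$.

Dudley's entropy bound (van der Vaart & Wellner 1996, Corollary 2.2.8) then bounds the conditional expectation of the supremum by $CN^{-1/2}\hat b\sqrt{\log(e/\hat b)}$. This is concave and increasing in $\hat b$, so (22) follows from Jensen's inequality.

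*A chain of subsamples.* We pass from $m$ to $n$ by a telescoping sum, as in Lindeberg's method. Choose $m=k_0<k_1<\cdots<k_J=n$ with $k_j=2^jm$ for $j<J$ and $1/4\le k_{J-1}/n\le1/2$. Define the following functions of $k_j$ observations:

$$F_0(u)=1(Z_m\le u),\qquad F_j(u)=\Phi_\sigma\Big(\frac{u-\sqrt{m/k_j}\,S_{k_j}}{\sqrt{1-m/k_j}}\Big),\qquad G_j=U_{k_j}F_{j-1}-F_j\quad(j\ge1).$$

Each $G_j$ is a difference of two distribution functions. We claim that

$$\big\|\sup_u|G_j(u)|\big\|\le C\sqrt{m/k_j}\;\varepsilon(k_j). \tag{23}$$

For $j=1$, put $\lambda=m/k_1\in[1/4,1/2]$. Then

$$U_{k_1}F_0(u)=H_{m,k_1}\Big(\frac{u-\sqrt\lambda\,Z_{k_1}}{\sqrt{1-\lambda}}\Big).$$

So $\sup_u|G_1|\le|H_{m,k_1}-\Phi_\sigma|_\infty+C\min(|R_{k_1}|,1)$, and (23) follows from (20) and (c).

For $j\ge2$, put $\lambda=k_{j-1}/k_j$ and $\mu=m/k_{j-1}\le1/2$. Then

$$U_{k_j}F_{j-1}(u)=\mathrm E^*\Phi_\sigma\Big(\frac{u-\sqrt{\mu\lambda}\,S_{k_j}-\sqrt{\mu(1-\lambda)}\,S^\circ}{\sqrt{1-\mu}}\Big).$$

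If $S^\circ$ were exactly $\mathrm N(0,\sigma^2)$, this would equal $F_j(u)$, because $1-\mu+\mu(1-\lambda)=1-m/k_j$. The integrand is Lipschitz in $S^\circ$ with constant $C\sqrt\mu$. So (23) follows from the Wasserstein bound in (11).

Now

$$\mathrm P^*(Z_m^*\le u)=U_nF_0(u)=F_J(u)+\sum_{j=1}^JU_nG_j(u).$$

Subtract the expectation of this identity and apply (22) and (23) to each term. The resulting errors sum to at most

$$C\sum_{j=1}^J\sqrt{\frac{k_j}n}\sqrt{\frac m{k_j}}\,\varepsilon(k_j)\sqrt{\log k_j}\le C\sqrt{\frac mn}\,\varepsilon(m)\sqrt{\log m},$$

by (3). By (7), $\mathrm EF_J(u)=\Phi_\sigma(u)+O(\sqrt{m/n}\,\varepsilon(n))$. Hence, uniformly in $u$,

$$\mathrm P^*(Z_m^*\le u)=F_J(u)+\Delta_m(u)+O_p\Big(\sqrt{\tfrac mn}\,\varepsilon(m)\sqrt{\log m}\Big).$$

Finally put $u=t\sqrt{1-m/n}+\sqrt{m/n}\,Z_n$. The left side becomes $H_{m,n}(t)$, and

$$F_J(u)=\Phi_\sigma\big(t+\sqrt{m/(n-m)}\,R_n\big)=\Phi_\sigma(t)+O_p\big(\sqrt{m/n}\,\varepsilon(n)\big).\qquad∎$$

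Suppose next that the statistic has an expansion, uniform in $t$:

$$L_n(t)=\Phi_\sigma(t)+\sum_{i=1}^l n^{-b_i}p_i(t)+O(n^{-b}),\qquad \gamma<b_1<\cdots<b_l<b. \tag{24}$$

The exponents are known, and $l=0$ is allowed. The functions $p_i$ are unknown, bounded and differentiable, with $(1+|t|)\,p_i'(t)$ bounded. Put

$$\nu=\frac{b}{2b+1-2\gamma}.$$

We use Richardson extrapolation, which Bickel & Yahav (1988) introduced for the bootstrap; see also Bickel & Sakov (2002). With $b_0=0$, let $c_0,\ldots,c_l$ solve

$$\sum_{j=0}^l c_j(3^jm)^{-b_i}=n^{-b_i},\quad 0\le i\le l,\qquad\text{and put}\qquad \hat L_n=\sum_{j=0}^lc_jH_{3^jm,\,n}.$$

**Theorem 3.** *(i) Assume (20) and (24). For $2\le m\le n/2$, uniformly in $t$,*

$$H_{m,n}(t)=\Phi_\sigma(t)+\sum_{i=1}^lm^{-b_i}p_i(t)+O_p\Big(m^{-b}+\sqrt{\tfrac mn}\,\varepsilon(m)\sqrt{\log m}\Big). \tag{25}$$

*If $m\asymp n^{1/(2b+1-2\gamma)}$, then $|\hat L_n-L_n|_\infty=O_p(n^{-\nu+o(1)})$.*

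*(ii) Let $0<\gamma<1/2$ and $b>\gamma$. There are a statistic and a family of distributions satisfying (20), with $\varepsilon(y)=y^{-\gamma}\log ey$, and (24), with common constants and exponents, for which the following holds. For some $c>0$, all large $n$ and every estimator $\tilde L_n$, some member of the family has*

$$\mathrm P\big(|\tilde L_n(1)-L_n(1)|\ge cn^{-\nu}\big)\ge1/4.$$

**Proof.** (i) Insert (24) in Theorem 2. The change of argument alters each $p_i$ by $O_p(\sqrt{m/n})$, uniformly in $t$, and $m^{-b_i}=O(\varepsilon(m))$. This gives (25).

The equations for the weights can be written $\sum_jc_j3^{-jb_i}=(m/n)^{b_i}$. This is a fixed Vandermonde system with a bounded right side, so the $c_j$ are bounded. By (24) and (25),

$$|\hat L_n-L_n|_\infty=O_p\big(m^{-b}+m^{1/2-\gamma+o(1)}n^{-1/2}\big).$$

The stated $m$ balances the two terms.

(ii) Let one observation consist of independent normal coordinates $\xi,\xi',\omega_0,\omega_1,\ldots$ with unit variances. The first two have mean zero, and

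$$\mathrm E\omega_j=\mu_j,\qquad |\mu_j|\le2^{-j(b+1/2-\gamma)}.$$

With bars denoting sample means, put $\theta=0$ and

$$T_n=\bar\xi\,e^{D_n},\qquad D_n=\sum_{j:\,2^j\le n}2^{j(1/2-\gamma)}\bar\omega_j+h_n\bar\xi' .$$

The constant $h_n$ is chosen so that $\operatorname{Var}D_n=n^{-2\gamma}/(1-2^{2\gamma-1})$.

Let $a=\sum_j2^{j(1/2-\gamma)}\mu_j$, which is bounded over the family. Then $\mathrm ED_n=a+O(n^{-b})$. Representation (1) holds with $\psi=e^a\xi$ and $R_n=\sqrt n\,\bar\xi\,(e^{D_n}-e^a)$. Normal tail bounds give (21), and hence (20).

Next, $L_n(t)=\mathrm E\,\Phi(te^{-D_n})$. Every derivative of $\Phi(te^{-a})$ with respect to $a$ is bounded uniformly in $t$ and $a$. Taylor's formula therefore gives (24), with exponents $b_i=2\gamma i<b$.

Let $j$ be the least integer with $2^{-j(b+1/2-\gamma)}\le n^{-1/2}$. For large $n$ we have $2^j\le n$. Compare the member with all means zero to the member whose only nonzero mean is $\mu_j=2^{-j(b+1/2-\gamma)}$.

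The Kullback–Leibler divergence between the two laws of the sample is at most $1/2$, so their total variation distance is at most $1/2$. The two values of $\mathrm ED_n$ differ by $2^{-jb}\asymp n^{-\nu}$. The derivative of $L_n(1)$ with respect to $\mathrm ED_n$ is bounded away from zero, so the two values of $L_n(1)$ differ by at least $2cn^{-\nu}$ for some $c>0$. Under one of the two members, any estimator therefore errs by at least $cn^{-\nu}$ with probability at least $1/4$. ∎

**Comments:**

1. We have $\nu>\gamma$ whenever $b>\gamma$. Suppose, under the assumptions of Theorem 3, that the Bahadur remainder has exact order $n^{-\gamma}$. Resampling a fixed fraction cannot beat $n^{-\gamma}$, by Theorem 1. Smaller resamples do beat it, even without extrapolation, because the distribution of the statistic converges faster than its remainder. The usual bound $\sqrt{m/n}$ on the random error would give only the exponent $b/(2b+1)$.

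2. For the median, assume that the density is positive at $\theta$ and has two bounded derivatives. The exponential inequalities behind Bahadur's theorem (Serfling 1980, Section 2.5) give (21) with $\varepsilon(y)=y^{-1/4}\log ey$. Reiss (1976) gives (24) with $b_1=1/2$ and $b=1$ for odd sample sizes, and the proof uses (24) only at $n$ and the sizes $3^jm$. Up to logarithms we obtain, without replacement, the error $1/m+m^{1/4}/\sqrt n$ and the rate $n^{-2/5}$ of Sakov & Bickel (1998).

3. A resample drawn with replacement repeats an index with probability at most $m^2/(2n)$. So (25) also holds with replacement, with an extra error $O(m^2/n)$. The rate in Theorem 3(i) is unchanged if $b\ge1+2\gamma$. For larger resamples one needs information about ties, such as Sakov and Bickel have for the median. Their result with replacement is therefore not a special case of ours.

## 4 Summary

For a symmetric $\sqrt n$-consistent statistic, and at polynomial rates slower than $n^{-1/2}$, resampling a fixed fraction of the data without replacement is exactly as accurate, in the bounded Lipschitz metric, as the Bahadur remainder and the tails of the influence function allow.

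When that accuracy holds in the Kolmogorov metric around a nondegenerate normal law, resamples of size $m$ gain a further factor $\sqrt{m/n}$ in random error, up to a logarithm. An Edgeworth expansion for the m-bootstrap then follows from two facts in the non-bootstrap setting: a Bahadur representation with the bound (21), and an expansion for the statistic itself.
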